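# The power envelope for risk-based treatment effect heterogeneity in logistic trials with proportionally many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Holmes proposed using the outcomes of a randomised trial to reduce its covariates before testing for treatment effect heterogeneity (TEH). The internal risk model is their one-dimensional case. We determine the most power that any such analysis can have when the treatment effect varies with an unknown risk index. Our setting is a correctly specified logistic model with $n$ patients and $p$ standard Gaussian covariates, where $n/p$ tends to a positive constant. The heterogeneity has a prespecified smooth shape and size $n^{-1/2}$. We derive the exact asymptotic upper bound on the power of all valid tests, averaged over the direction of the index. A test with one degree of freedom attains the bound in every direction, by averaging the interaction score over the posterior of the additive model. In contrast, retaining $o(p)$ covariates gives only trivial average power, even when they are ranked by their true main effects. The proof establishes local asymptotic normality, with explicit Fisher information, for logistic regression with proportionally many random coefficients.

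## 1 Introduction

A trial that records many covariates has little power to test all their interactions with treatment. Wu and Holmes [1] therefore fit an additive model first, and carry only $K$ prognostic variables or projections into the interaction test. The internal risk model (IRM) of Burke et al. [2] carries forward the fitted risk score alone, in the spirit of Tukey's test for non-additivity [3].

The theory of these schemes concerns false positives, through asymptotic independence of the two stages [1, 4, 5]. Their performance, and that of risk modelling generally, has been compared on data and by simulation [1, 6, 7]. Such comparisons cannot say how much a better first stage might achieve. The question matters when $p$ is comparable to $n$, because an unstructured risk index then cannot be estimated consistently.

Several neighbouring problems are understood in this regime. Sur and Candès [8] calibrate the logistic likelihood ratio test for individual coefficients. Kong and Valiant [9] estimate signal strength by moments, and Sawaya et al. [10] estimate an unknown link. Dicker and Erdogdu [11] analyse the random-effects likelihood of the linear model, which has a closed form. Low-degree thresholds are known for distinguishing some other pairs of planted models [12].

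The closest work is by Barbier et al. [13]. They find the optimal prediction error in generalised linear models, and the log marginal likelihood up to $o(n)$. Local power depends on likelihood ratios to accuracy $o(1)$, and we know of no earlier result of that accuracy for the logistic model considered here.

In this article we compute these likelihood ratios, deduce the power envelope, and construct a test that attains it. We use the leave-one-out, or cavity, method for log-concave measures [14, 15]. The idea of obtaining fluctuations by linearising cavity equations comes from that literature. We apply it to the missing-information term in Louis's identity [16].

## 2 Averaging over the risk model before testing for treatment effect heterogeneity

### 2.1 Analysis scheme

Patients are independent. Each has covariates $X\sim N(0,I_p)$, an independent fair allocation $T\in\{0,1\}$, and a binary outcome with

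$$\operatorname{logit}P(Y=1\mid X,T=t)=a_t+bZ+\delta h_t(Z),\qquad Z=w\cdot X. \tag{1}$$

The unit vector $w$ and the parameter $\vartheta=(a_0,a_1,b,\delta)$ are unknown. The null hypothesis $\delta=0$ is the additive logistic model of [1]. Throughout we assume:

- $b>0$ and $n/p\to\kappa\in(0,\infty)$;
- $h_0,h_1$ are prespecified smooth functions whose second derivatives have compact support;
- they are not of the form $h_t(z)=c_t+cz$, which would merely reparametrise the null.

The usual risk-by-treatment interaction is $h_t(z)=tz$. We write $\sigma$ for the logistic function.

#### 2.1.1 First stage: fitting the additive model

Estimate $(a_0,a_1,b)$ under the null by matching the event rate in each arm and setting

$$(E[YZ])^2=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\,X_i\cdot X_j .$$

Round the estimates to multiples of $n^{-1/2}$. If this gives no solution with $b>0$, do not reject. At these estimates, form the posterior of $w$ in the additive model under the working prior $N(0,I_p/p)$. The treatment indicator stays in the fit, as [1] recommends.

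#### 2.1.2 Second stage: testing for interaction with risk

If $w$ were known, the null score of one patient would be

$$(s_1,s_2,s_3,s_4)=\{Y-\sigma(a_T+bZ)\}\,\bigl(1-T,\;T,\;Z,\;h_T(Z)\bigr).$$

Sum this vector over patients, divide by $\sqrt n$, and let $U$ be its posterior mean. With the matrix $I$ below evaluated at the estimates, reject when

$$W=\frac{(I^{-1}U)_4}{\sqrt{(I^{-1})_{44}}}>z_\alpha, \tag{2}$$

where $z_\alpha$ is the upper $\alpha$ point of the standard normal distribution function $\Phi$.

### 2.2 On the information in a learned risk score

The matrix $I$ is defined through one patient with an imperfect risk score $\omega$. For $q\in[0,1]$ put $v=1-q$ and $Z=\omega+\sqrt v\,N$, where $\omega\sim N(0,q)$ and $N\sim N(0,1)$ are independent. Given these variables, draw $L=(T,Y)$ from its null distribution $F(\cdot\mid Z)$.

For any function $f$, write $f_v(\omega)=E_N f(\omega+\sqrt vN)$. With primes denoting derivatives in $\omega$, set

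$$g=\frac{F_v'(L\mid\omega)}{F_v(L\mid\omega)},\qquad \chi=\frac{F_v''(L\mid\omega)}{F_v(L\mid\omega)},\qquad \bar s=E[s\mid L,\omega].$$

We choose $q$ to solve

$$q=\kappa(1-q)\,Eg^2. \tag{3}$$

This is the fixed-point equation of [13]. Its solution is the limiting squared correlation between a new patient's true index and its posterior mean.

Put $r=q/v$ and

$$\zeta=\begin{pmatrix}\omega g\\ \chi/2\end{pmatrix},\qquad B=\begin{pmatrix}0&r\\ r&(1-r^2)/2\end{pmatrix},\qquad M=E\zeta\zeta^{\mathrm T}+B/\kappa .$$

Finally, define

$$\mathcal I(f_1,f_2)=E[f_1f_2]-E[f_1\zeta]^{\mathrm T}M^{-1}E[f_2\zeta],\qquad I_{jk}=\mathcal I(\bar s_j,\bar s_k). \tag{4}$$

## 3 Theory

Fix a null parameter $\vartheta_0$. For $\xi\in\mathbb R^4$, let $P_\xi$ be the law of the trial at $\vartheta_0+\xi/\sqrt n$ when $w$ is uniform on the unit sphere. Let $Q_\xi$ be the corresponding law when $w\sim N(0,I_p/p)$.

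**Theorem 1.** *Under the assumptions of Section 2.1, equation (3) has a unique solution, which lies in $(0,1)$. The matrix $M$ is invertible and $I$ is positive definite. Under $Q_0$, for every $\xi$,*

$$\log\frac{dQ_\xi}{dQ_0}=\xi\cdot U_0-\tfrac12\,\xi^{\mathrm T}I\xi+o_P(1),\qquad U_0\Rightarrow N(0,I),$$

*where $U_0$ is $U$ computed at $\vartheta_0$.*

Proof: See Appendix A.

Call a sequence of tests $\varphi_n$ *valid* if $\limsup P_\xi\varphi_n\le\alpha$ whenever $\xi_4=0$. This includes every test whose asymptotic level is uniform over $w$ and over null parameters near $\vartheta_0$. The test may use the data in any way, with unlimited computation.

Let $\tilde s$ and $\tilde\chi$ be the residuals of $\bar s_4$ and $\chi$ after $L^2$ projection on $\bar s_1,\bar s_2,\bar s_3$. Define

$$I^*=E\tilde s^2+\frac{(E[\tilde s\tilde\chi])^2}{2r^2/\kappa-E\tilde\chi^2}. \tag{5}$$

**Theorem 2.** *Under the same assumptions, the denominator in (5) is positive and $I^*=1/(I^{-1})_{44}$. Moreover:*

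*(a) Every valid sequence of tests satisfies, for every $\gamma>0$,*

$$\limsup_n P_{(0,0,0,\gamma)}\varphi_n\le\Phi\bigl(\gamma\sqrt{I^*}-z_\alpha\bigr).$$

*(b) At $\vartheta_0+\xi/\sqrt n$, along every sequence of unit vectors $w$, we have $W\Rightarrow N(\xi_4\sqrt{I^*},1)$. Thus test (2) is valid and attains the bound in every direction.*

Proof: See Appendix B.

The first term of (5) is the efficient information in a trial whose only covariate is an external risk score of known accuracy $q$. That is the accuracy which an independent training trial of $n$ patients would provide. The second term is non-negative. Hence a trial that learns its own risk model can test at least as well as one analysed solely through a score from a second trial of equal size.

Discarding most of the covariates has a very different effect.

**Proposition 3.** *Under the same assumptions, let $A$ be a set of at most $K=o(p)$ covariates, chosen with full knowledge of $w$ but without the trial data. Any valid tests that use only these covariates, the allocations and the outcomes satisfy $\limsup P_{(0,0,0,\gamma)}\varphi_n\le\alpha$ for every $\gamma$.*

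Proof: See Appendix B.

This covers a perfect ranking by main effects combined with the choice $K=\log n$ mentioned in [1].

## 4 Worked example

The envelope has a closed form when the prognostic signal is weak. Put $\nu_t=\sigma'(a_t)$ and $\bar\nu=(\nu_0+\nu_1)/2$. In (5), let $b\to0$ and $\kappa b^2\bar\nu\to r_0\in(0,\infty)$.

Then $g/b\to Y-\sigma(a_T)$ boundedly, so $q\to r_0/(1+r_0)$. Since $|\chi|\le b^2$ and $2r^2/\kappa\asymp b^2$, the second term of (5) vanishes. Also $\bar s_4\to\{Y-\sigma(a_T)\}E[h_T(Z)\mid T,\omega]$. If $h_{t,j}$ are the orthonormal Hermite coefficients of $h_t$, Mehler's formula gives

$$I^*\to\frac{\nu_0\nu_1}{2(\nu_0+\nu_1)}\,q\,(h_{1,1}-h_{0,1})^2+\frac12\sum_t\nu_t\sum_{j\ge2}q^jh_{t,j}^2 .$$

An analyst who knew $w$ would have the same expression with $q=1$. So a component of degree $j$ retains the fraction $q^j$ of its information.

For illustration take $n=1461$, the size of the malaria trial in [1], with hypothetical values $b=1/2$ and $\bar\nu=0.16$. Consider a linear interaction that a known risk score would detect with 90% power at one-sided level 2.5%.

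| $p$ | $q$ | Power envelope |
|---|---|---|
| 14 | 0.81 | 83% |
| 100 | 0.37 | 50% |
| 1000 | 0.055 | 12% |

These figures evaluate the limiting formula. They are not finite-sample guarantees or an analysis of that trial.

## 5 Discussion

Within model (1), no choice of screening algorithm, projection or $K$ improves on the asymptotic average power of test (2). The optimal analysis keeps the two stages of [1]. It retains all covariates in the first stage and carries the uncertainty about the risk score into the second.

The bound averages over directions, so it also bounds worst-case power. It leaves room for gains when $w$ is known to be sparse, and it does not address effect modifiers unrelated to risk. A known covariance matrix can be handled by whitening. Unknown covariance, non-Gaussian covariates and misspecified null models are not covered.

## Appendix A: Mathematical arguments for Theorem 1

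### Defining the posterior and its summaries

Work under $Q_{\xi_n}$ for a bounded deterministic sequence $\xi_n$. Write $w=\beta^*/\sqrt p$, $x_i=X_i/\sqrt p$, $\eta_i=x_i\cdot\beta$ and $\eta_i^*=x_i\cdot\beta^*$.

Let $F(\ell\mid z)$ now be the law of $L$ at $\vartheta_0+\xi_n/\sqrt n$, and put $u=\partial_z\log F$. For large $n$, $\log F$ is concave in $z$, because $b>0$ and $h_t''$ has compact support. The function $u$ and each of its derivatives are uniformly bounded.

Fix smooth $k_0,k_1$ with compactly supported second derivatives, and put

$$s(\ell,z)=\{y-P(Y=1\mid t,z)\}k_t(z),\qquad S=\sum_i s(L_i,\eta_i).$$

Then $\sum_\ell Fs=0$, and each derivative of $s$ of positive order is uniformly bounded. Both $F$ and $s$ converge locally uniformly, with their derivatives, to their null versions. The main task is to find the posterior variance of $S$.

Write $\langle\cdot\rangle$ for posterior expectation over $\beta$ and $\|\cdot\|_j$ for the posterior $L^j$ norm. Set $\bar\beta=\langle\beta\rangle$, $\tilde\beta=\beta-\bar\beta$, $\rho=|\beta^*|^2/p$ and

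$$\Omega=(m_n,q_n,v_n,\mu_n)=\Bigl(\frac{\beta^*\cdot\bar\beta}p,\ \frac{|\bar\beta|^2}p,\ \frac{\langle|\tilde\beta|^2\rangle}p,\ \frac{\langle S\rangle}n\Bigr).$$

We tilt the posterior by replacing $F$ with $Fe^{\varepsilon s}$, keeping the data fixed. A dot denotes the derivative at $\varepsilon=0$. In terms of posterior covariances,

$$\dot\Omega=\Bigl(\frac{\operatorname{Cov}(\beta^*\cdot\beta,S)}p,\ \frac{2\operatorname{Cov}(\bar\beta\cdot\beta,S)}p,\ \frac{\operatorname{Cov}(|\tilde\beta|^2,S)}p,\ \frac{\operatorname{Var}S}n\Bigr). \tag{A1}$$

The negative log posterior density has Hessian at least $I_p$. The Brascamp–Lieb inequality [17] therefore gives $\operatorname{Var}\Psi\le\langle|\nabla\Psi|^2\rangle$. Applying it to powers and to linear functions yields, for $j\ge2$,

$$\|\Psi-\langle\Psi\rangle\|_j\le C_j\|\nabla\Psi\|_j,\qquad |\langle\Psi\tilde\beta\rangle|\le\|\Psi\|_2. \tag{A2}$$

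For random variables, $O(\cdot)$ will mean a bound in every fixed moment. The matrix with rows $x_i$ has operator norm $O(1)$. Given the data, $\beta^*$ is a posterior draw. Hence (A2) gives $S-\langle S\rangle=O(\sqrt n)$ and $\Omega,\dot\Omega=O(1)$. Since $q_n\le E[\rho\mid\text{data}]$, we also have $e^{C(\rho+q_n)}=O(1)$ for each $C$.

### Calculations

**Lemma A.** *Let $\langle\cdot\rangle$ be a measure on $\mathbb R^p$ whose negative log density has Hessian at least $I_p$. Let $x\sim N(0,I_p/p)$, $\omega=x\cdot\bar\beta$ and $v=\langle|\tilde\beta|^2\rangle/p$. Suppose $f$ and its derivatives have polynomial growth, and $\Psi(\beta)$ is centred and does not depend on $x$. Then*

$$\langle f(x\cdot\beta)\rangle=f_v(\omega)+R_0,$$

$$\langle f(x\cdot\beta)\Psi\rangle=f_v'(\omega)\,x\cdot\langle\tilde\beta\Psi\rangle+\frac{f_v''(\omega)}{2p}\langle|\tilde\beta|^2\Psi\rangle+R_1.$$

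*The $L^2(x)$ norms of $R_0$ and $R_1$ are at most $Cp^{-1/4}$ and $Cp^{-3/4}\|\Psi\|_4$, where $C$ is polynomial in $|\bar\beta|^2/p$. In particular, $\langle f(x\cdot\beta)\Psi\rangle$ has $L^2(x)$ norm at most $Cp^{-1/2}\|\Psi\|_4$.*

*Proof.* Take $\|\Psi\|_4=1$. Let $e$ be a unit vector parallel to $\bar\beta$, and let $\perp$ denote projection orthogonal to $e$. Then

$$x\cdot\beta=\omega+\tau+x_\perp\cdot\beta_\perp,\qquad \tau=(x\cdot e)(e\cdot\tilde\beta)=O(p^{-1/2}).$$

Put $\nu=|\beta_\perp|^2/p$. By (A2), $\nu=|\tilde\beta|^2/p+O(p^{-1})=v+O(p^{-1/2})$.

Condition on $x\cdot e$ and expand in Hermite polynomials of $x_\perp$. Write $A_j=f^{(j)}_\nu(\omega+\tau)$. For two draws $\beta^1,\beta^2$, the degree-$j$ components of $f(x\cdot\beta^1)$ and $f(x\cdot\beta^2)$ have inner product $A_j^1A_j^2R^j/j!$. Here $R=\beta^1_\perp\cdot\beta^2_\perp/p=O(p^{-1/2})$ for independent draws. We treat the components of $\langle f\Psi\rangle$ in turn, suppressing polynomial factors in $\omega$.

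*Degree 0.* Taylor expansion and $\partial_vf_v=f_v''/2$ give

$$\langle\Psi A_0\rangle=f_v'\langle\Psi\tau\rangle+\tfrac12f_v''\langle\Psi\nu\rangle+O(p^{-1}).$$

*Degree 1.* The component is $x_\perp\cdot\langle\Psi A_1\beta_\perp\rangle$. By (A2), replacing $A_1$ with $f_v'(\omega)$ costs at most $p^{-1/2}\|\Psi(A_1-f_v')\|_2=O(p^{-1})$.

*Degree 2.* For symmetric $H$, Brascamp–Lieb gives $\operatorname{Var}(\beta_\perp^{\mathrm T}H\beta_\perp)\le4\|H\|_F^2$. The component therefore has norm at most

$$p^{-1}\|\langle\Psi A_2\beta_\perp\beta_\perp^{\mathrm T}\rangle\|_F\le p^{-1}\bigl(2\|\Psi A_2\|_2+\sqrt p\,|\langle\Psi A_2\rangle|\bigr).$$

This is $O(p^{-1})$, because $\langle\Psi A_2\rangle=\langle\Psi(A_2-f_v'')\rangle=O(p^{-1/2})$.

*Higher degrees.* By Cauchy–Schwarz and Parseval, $\sum_{j\ge3}|A_j^1A_j^2R^j|/j!$ is at most $|R|^3$ times the product of the two $L^2(x_\perp)$ norms of $f'''$. The total squared norm of these components is thus $O(p^{-3/2})$.

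Adding the components bounds $R_1$. For $R_0$, use $A_0=f_v(\omega)+O(p^{-1/2})$ and apply the last argument to all degrees $j\ge1$. The final assertion follows from (A2). ∎

**Step 1: deleting a patient.** A subscript $-$ denotes a quantity computed without patient $n$. Let $\mathcal F_-$ be generated by $\beta^*$ and the first $n-1$ patients, so that $x_n$ is independent of $\mathcal F_-$. With $F=F(L_n\mid\eta_n)$,

$$\langle\Psi\rangle=\langle F\Psi\rangle_-/\langle F\rangle_-.$$

Jensen's inequality gives $1/\langle F\rangle_-\le Ce^{C|x_n\cdot\bar\beta_-|+C|x_n|}=O(1)$. By (A2), $|\bar\beta-\bar\beta_-|=O(1)$.

Apply Lemma A separately to the four possible values of $L_n$. It gives $\langle\Psi\rangle-\langle\Psi\rangle_-=o_P(1)$ for every $\mathcal F_-$-measurable function $\Psi$ with $\langle\Psi^4\rangle_-=O(1)$.

Each entry of (A1) is a covariance of two functions, each scaled by order $n^{-1/2}$. By (A2), replacing these functions with their deleted versions changes them by $O(n^{-1/2})$, up to additive constants. Applying the preceding observation to the centred deleted versions and their product gives the second statement below. The first follows from the same observation and the bound on $\bar\beta-\bar\beta_-$:

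$$\Omega-\Omega_-=o_P(1),\qquad \dot\Omega-\dot\Omega_-=o_P(1). \tag{A3}$$

**Step 2: equations for $\Omega$ and $\dot\Omega$.** Integration by parts in $\beta$ gives $\bar\beta=\sum_ix_i\langle u_i\rangle$ and

$$\Omega=\Bigl(\frac1p\sum_i\eta_i^*\langle u_i\rangle,\ \frac1p\sum_i\langle\eta_i\rangle\langle u_i\rangle,\ 1+\frac1p\sum_i\operatorname{Cov}(\eta_i,u_i),\ \frac1n\sum_i\langle s(L_i,\eta_i)\rangle\Bigr).$$

This holds at every tilt, with $u$ replaced by $u+\varepsilon s'$. Write it as $\Omega=n^{-1}\sum_iG_i$.

To define its scalar counterpart, let $(\eta^*,\omega)$ be centred Gaussian with variances $\rho,q$ and covariance $m$, and draw $L$ from $F(\cdot\mid\eta^*)$. Define $g,\chi$ as in Section 2.2 using $(Fe^{\varepsilon s})_v$, and put $\bar s=(sFe^{\varepsilon s})_v/(Fe^{\varepsilon s})_v$. Treating $m,q,v$ as free variables, set

$$\Gamma(m,q,v,\varepsilon;\rho)=\bigl(\kappa E[\eta^*g],\ \kappa E[(\omega+vg)g],\ 1+\kappa vEg',\ E\bar s\bigr).$$

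By Gaussian integration by parts, $\Gamma$ and its first derivatives are continuous up to singular covariances. At $\varepsilon=0$ and $v\le1$ they are bounded by $Ce^{C(\rho+q)}$.

Apply Lemma A, with $\Psi=S_--\langle S_-\rangle_-$, to the numerator and denominator of each posterior mean in $G_n$. Up to $o_P(1)$, both $G_n$ and $\dot G_n$ can then be computed as though $\eta_n$ had prior $N(x_n\cdot\bar\beta_-,v_{n,-})$, with both parameters following the tilt.

Under a prior $N(\omega,v)$, the posterior means of $u$ and $\eta$ are $g$ and $\omega+vg$, and their covariance is $vg'$. Averaging over patient $n$ therefore produces $\Gamma$ and its total derivative.

These approximations also hold in $L^1$. Indeed, $G_n$ and the scalar approximations are $O(1)$. Each term of $\dot G_n$ is an $L^2$-bounded factor times $O(1)$ factors, so is uniformly integrable.

Let $\Gamma_n=\Gamma(m_n,q_n,v_n,0;\rho)$ and $\dot\Gamma_n=D\Gamma\,(\dot m_n,\dot q_n,\dot v_n,1)^{\mathrm T}$, with $D\Gamma$ evaluated at the same point. Using (A3), we have shown that $E[G_n-\Gamma_n\mid\mathcal F_-]$ and $E[\dot G_n-\dot\Gamma_n\mid\mathcal F_-]$ tend to zero in $L^1$.

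Let $\Delta$ be a coordinate of $\dot\Omega-\dot\Gamma_n$, and $V$ the same coordinate of $\dot G_n-\dot\Gamma_n$. Exchangeability, (A3) and uniform integrability give

$$E[\Delta\tanh\Delta]=E[V\tanh\Delta]=E[V\tanh\Delta_-]+o(1)\to0.$$

The same argument works without dots. Hence

$$\Omega=\Gamma_n+o_P(1),\qquad \dot\Omega=\dot\Gamma_n+o_P(1). \tag{A4}$$

**Step 3: the fixed point.** Since $\beta^*$ is a posterior draw, (A2) gives $m_n-q_n=o_P(1)$. Also $\rho\to1$ and $q_n+v_n=E[\rho\mid\text{data}]\to1$.

At $\rho=1$, $m=q=1-v$ and $\varepsilon=0$, we have $E\chi=0$, so $J(q):=Eg^2=-Eg'$. The third equation of (A4) thus becomes (3) in the limit.

The heat equation gives $(\tfrac12\partial_\omega^2-\partial_v)(F_v'^2/F_v)=F_vg'^2$, so $J'(q)=Eg'^2$. Gaussian smoothing preserves log-concavity, and $v+v^2g'$ is a variance. Thus $0\le-g'\le1/v$, and $vJ'\le J$.

It follows that $\kappa(1-q)J(q)-q$ has derivative at most $-1$. It is positive at $0$ and negative at $1$. So (3) has a unique root, and $(m_n,q_n,v_n)\to(q,q,v)$ in probability.

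**Step 4: solving the linearised equations.** All derivatives are now evaluated at this limit. Put

$$c_1=(\dot m_n-\dot q_n)/q,\qquad c_2=\dot q_n-2\dot m_n-\dot v_n .$$

In the definition of $\Gamma$, the law of $L$ given $\omega$ is $F_{1-m^2/q}(\cdot\mid m\omega/q)$. The logarithm of its ratio to $(Fe^{\varepsilon s})_v(\cdot\mid\omega)$ vanishes at the limit, and has total derivative

$$\psi=c_1\omega g+c_2\chi/2-\bar s=c\cdot\zeta-\bar s.$$

Because $\sum_\ell Fs=0$, summing $\omega g$ or $\chi$ over $\ell$ against $(Fe^{\varepsilon s})_v$ gives $O(\varepsilon^2)$. Summing $\bar s$ gives $\varepsilon\sum_\ell(Fs^2)_v+O(\varepsilon^2)$. Consequently the total derivatives of $E\zeta$ and $E\bar s$ are $E[\psi\zeta]$ and $Es^2+E[\psi\bar s]$.

Integration by parts in $\omega-m\eta^*$, which is independent of $(\eta^*,L)$, gives

$$E[\omega g]=mE[\eta^*g]+(q-m^2)Eg'.$$

The following two equations are therefore smooth combinations of the first three equations $\Omega=\Gamma$:

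$$\kappa E[\omega g]=q-\frac{q-m^2}{v},\qquad \kappa E[\omega g+v\chi]=q+v-1 .$$

By (A4), their linearisations hold up to $o_P(1)$. They read

$$\kappa E[\psi\omega g]=-rc_2,\qquad \kappa E[\psi(\omega g+v\chi)]=-c_2-2qc_1 .$$

Since $1/v=1+r$, these say $\kappa E[\psi\zeta]=-Bc+o_P(1)$. With $d=E[\bar s\zeta]$, we conclude that

$$Mc=d+o_P(1),\qquad \frac{\operatorname{Var}S}n=Es^2-E\bar s^2+c\cdot d+o_P(1). \tag{A5}$$

**Step 5: non-degeneracy.** Let $\mathcal H$ be the space of square-integrable $f(T,Y,\omega)$ with $E[f\mid T,\omega]=0$.

The functions $\bar s$ are dense in $\mathcal H$ as $k$ varies. Indeed, if $f$ is orthogonal to all of them, then $E[f(t,1,\omega)-f(t,0,\omega)\mid Z]=0$ for each $t$. These differences are integrable because $F_v\ge C^{-1}e^{-b|\omega|}$. Completeness of the family $\omega\mid Z\sim N(qZ,qv)$ shows that $f$ does not depend on $Y$, so $f=0$.

The two coordinates of $\zeta$ belong to $\mathcal H$ and are linearly independent. Otherwise $F_v'(t,1\mid\omega)$ would be proportional to $e^{\lambda\omega^2}$ for some $\lambda$. That is impossible, since it is integrable and at least $C^{-1}e^{-b|\omega|}$.

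Thus $d$ ranges over all of $\mathbb R^2$ as $k$ varies. By (A5), each such $d$ lies in the range of $M$, which does not depend on $k$. So $M$ is invertible, and

$$\operatorname{Var}S/n\to Es^2-\mathcal I(\bar s,\bar s) \tag{A6}$$

in probability. The moment bounds give convergence in $L^1$ as well.

Since $E\operatorname{Var}S\le ES(\beta^*)^2=nEs^2+o(n)$, we get $\mathcal I(\bar s,\bar s)\ge0$. By density, $\mathcal I$ is positive semidefinite on $\mathcal H$.

If $\mathcal I(f,f)=0$, then $\mathcal I(f,\cdot)=0$, so $f=c\cdot\zeta$ with $c=M^{-1}E[f\zeta]$. This forces $Bc=0$, and $\det B=-r^2$ gives $f=0$. Finally, $\bar s_1,\dots,\bar s_4$ are linearly independent, by the assumption on $h$ and the injectivity of Gaussian smoothing. Hence $I$ is positive definite.

**Step 6: the likelihood ratio.** Let $H_n(\xi)$ be the negative Hessian of $\log(dQ_\xi/dQ_0)$. For $y\in\mathbb R^4$, take $k_t(z)=y\cdot(1-t,t,z,h_t(z))$. Differentiating under the integral gives Louis's identity

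$$y^{\mathrm T}H_ny=\frac1n\sum_i\langle\sigma'_i\,k_{T_i}(\eta_i)^2\rangle-\frac{\operatorname{Var}S}n,$$

where $\sigma_i'$ is evaluated at the linear predictor. The first term is the conditional expectation of a bounded average that converges to $Es^2$. By (A6), $H_n(\xi_n)\to I$ in $Q_{\xi_n}$-probability.

Revealing $w$ can only increase Kullback–Leibler divergence, so

$$\mathrm{KL}(Q_\xi\|Q_{\xi'})+\mathrm{KL}(P_\xi\|P_{\xi'})\le C|\xi-\xi'|^2. \tag{A7}$$

Thus $Q_{\xi_n}$ and $Q_0$ are mutually contiguous, and $H_n(\xi_n)\to I$ under $Q_0$ too. By (A2), the supremum of $\|H_n\|$ over a bounded set is bounded in probability. Integrating along a segment gives the expansion in Theorem 1, and also

$$\nabla_\xi\log(dQ_\xi/dQ_0)\big|_{\xi_n}=U_0-I\xi_n+o_P(1). \tag{A8}$$

The vector $U_0$ has bounded second moment. By contiguity, any weak limit $V$ satisfies $E\exp(\xi\cdot V-\xi^{\mathrm T}I\xi/2)=1$ for every $\xi$. Hence $V\sim N(0,I)$. ∎

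## Appendix B: Mathematical arguments for Theorem 2 and Proposition 3

### The efficient information

For $f\in\mathcal H$, let $\tilde f$ be its $L^2$ residual on $\mathcal N=\operatorname{span}(\bar s_1,\bar s_2,\bar s_3)$. Let $f_0$ minimise the quadratic form $\mathcal I$ over $f+\mathcal N$. Put $c=M^{-1}E[f_0\zeta]$ and $j=f_0-c\cdot\zeta$. Then $j\perp\mathcal N$, $\kappa E[j\zeta]=Bc$, and the minimum equals $E[jf]$.

Gaussian integration by parts gives $b\bar s_3=\omega g+v\chi$. Orthogonality of $j$ to this function forces $c_2=-2qc_1$. It follows that

$$j=\tilde f+c_1\tilde\chi,\qquad \kappa E[j\chi]=2r^2c_1 .$$

With $D=2r^2/\kappa-E\tilde\chi^2$, we obtain $Dc_1=E[\tilde f\tilde\chi]$. The minimum is $E\tilde f^2+c_1E[\tilde f\tilde\chi]$.

If $\tilde\chi=0$, then $D>0$ directly. Otherwise take $f=\chi$. This shows that $D\ne0$ and that $2r^2E\tilde\chi^2/(\kappa D)\ge0$, so again $D>0$. Taking $f=\bar s_4$ identifies the Schur complement $1/(I^{-1})_{44}$ with (5).

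### From Gaussian coefficients to a unit vector

Let $f_n$ be uniformly bounded statistics. By (A7) and Pinsker's inequality, the maps $\xi\mapsto P_\xi f_n$ are uniformly Lipschitz. Every subsequence therefore has a further subsequence on which they converge locally uniformly, say to $\pi(\xi)$.

Under $Q_\xi$, the direction of $w$ is uniform and independent of its length, and $\sqrt n(|w|-1)\Rightarrow N(0,\kappa/2)$. Conditioning on $|w|$ multiplies the slope by $|w|$. It also changes $h_t(Z)$ to $h_t(|w|Z)$, which costs $o_P(1)$ in divergence. Hence

$$\lim Q_\xi f_n=E\,\pi\bigl(\xi+b\sqrt{\kappa/2}\,Ne_3\bigr), \tag{B1}$$

where $e_j$ is the $j$th coordinate vector. This Gaussian convolution is injective on bounded continuous functions. In particular, taking indicators shows that $o_P(1)$ statements under $Q_0$ hold under every $P_\xi$.

Put $\hat\xi=I^{-1}U_0$. By Theorem 1 and Le Cam's third lemma [18, Chapter 6], $\hat\xi\Rightarrow N(\xi,I^{-1})$ under $Q_\xi$. Applying (B1) to $f_n=e^{iy\cdot\hat\xi}$ gives

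$$P_\xi e^{iy\cdot\hat\xi}\to e^{iy\cdot\xi-y^{\mathrm T}\Sigma y/2},\qquad \Sigma=I^{-1}-\tfrac12\kappa b^2e_3e_3^{\mathrm T}.$$

The limit has modulus at most one, so $\Sigma$ is positive semidefinite. Thus $\hat\xi\Rightarrow N(\xi,\Sigma)$ under $P_\xi$, and $\Sigma_{44}=1/I^*$.

### The upper bound on power

Take a subsequence attaining the limit superior in (a). Refine it so that $P_\xi\varphi_n\to\pi(\xi)$ and $(\varphi_n,\hat\xi)$ converges jointly under $Q_0$.

Le Cam's third lemma gives a test $\varphi$ on $\mathbb R^4$ with $Q_\xi\varphi_n\to\int\varphi\,dN(\xi,I^{-1})$ for all $\xi$. By (B1) and injectivity, $\pi(\xi)=\int\varphi\,dN(\xi,\Sigma)$ for almost every $\xi$.

Let $y=\gamma\Sigma e_4/\Sigma_{44}$. This shift lies in the range of $\Sigma$ and has Mahalanobis length $\gamma\sqrt{I^*}$. The Neyman–Pearson lemma gives

$$\pi(\xi)\le\Phi\bigl\{\Phi^{-1}(\pi(\xi-y))+\gamma\sqrt{I^*}\bigr\}$$

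for almost every $\xi$, and hence for every $\xi$ by continuity. At $\xi=\gamma e_4$, the point $\xi-y$ is null, so $\pi(\xi-y)\le\alpha$. This proves (a).

### Attaining the bound

Under the null and given $w$, the first-stage U-statistic is unbiased for $|E[YX]|^2$, with variance $O(1/n+p/n^2)$. Up to constant factors, the map from $(a_0,a_1,b)$ to the two event rates and $E[YZ]$ is the gradient of $\sum_tE\log(1+e^{a_t+bZ})$. This function has positive definite Hessian, so the map is a diffeomorphism onto its image. Since $E[YZ]>0$ and $|w|=1+O_P(n^{-1/2})$, the estimates are $\sqrt n$-consistent under $Q_0$.

After rounding, with probability arbitrarily close to one they take one of a bounded number of deterministic values. We may therefore apply (A8) at the estimates, whose fourth local coordinate is zero. The matrix $I$ is continuous in $(a_0,a_1,b)$, since the root of (3) is unique and $M$ is invertible. Thus

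$$W=\sqrt{I^*}\,\hat\xi_4+o_P(1).$$

This gives the stated limit under $P_\xi$. The statistic $W$ is unchanged by a common rotation of the covariates, so its law is the same for every unit vector $w$. This proves (b). ∎

### Proof of Proposition 3

Let $\varrho=|w_A|$. By Cauchy–Schwarz, $E\varrho^4\le K\,E\sum_jw_j^4\le3K/p\to0$.

Shift each null intercept by $O(n^{-1/2})$ so that the event rate in each arm matches that of the alternative. By (A7), validity extends to this bounded sequence of local shifts. In each arm, the difference $D_t(Z)$ between the two risk functions has mean zero and Lipschitz constant $O(n^{-1/2})$.

Given $w$, write $Z=\varrho V+\sqrt{1-\varrho^2}N$, where $V$ is a standard normal function of the retained covariates and $N$ is independent of them. Comparing $V$ with an independent copy gives

$$|E[D_t(Z)\mid X_A]|\le C\varrho(1+|V|)/\sqrt n .$$

Given $X_A$ and $T$, both null outcome probabilities are at least $C^{-1}e^{-b|V|}$. The $\chi^2$ divergence per patient is therefore at most $C\varrho^2/n$, and the Kullback–Leibler divergence of the retained data is at most $C\varrho^2$. Pinsker's inequality, averaged over $w$, completes the proof. ∎
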